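\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\tT}{\tilde{\Theta}}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{The Asymptotic Error Law of the Randomized SVD:\\
Exact Range of Validity and Corrections to All Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Akhtiamov, Ghane and Hassibi gave an asymptotic formula for the expected squared
Frobenius error of the Gaussian Randomized Singular Value Decomposition (RSVD),
with or without a polynomial filter. We determine when that formula holds and
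what it leaves out. Without a filter, it holds if and only if an explicit
function of the spectrum tends to zero, and the same condition is sufficient for
every filter. The condition fails for geometrically decaying singular values.
We then extend the formula to an expansion of arbitrary order, with an explicit
first correction and a remainder that is uniform over all dimensions, spectra
and filters. Both results rest on an exact expression for the error as a double
integral of a positive function. We evaluate the results on bilevel, geometric
and power law spectra.
\end{abstract}

\section{Introduction}

The RSVD \cite{HMT} approximates a large matrix by projecting it onto the span
of $k$ random combinations of its columns. It is a standard tool for principal
component analysis and matrix compression, and its worst-case mean squared error
is known exactly \cite{EW}. Choosing $k$ or a filter for a particular matrix
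calls for a formula that uses the whole spectrum. Such a formula appears in
\cite{DLLM} for matrices of large stable rank. Akhtiamov, Ghane and Hassibi
\cite{AGH} state it, together with a filtered version, for every sequence of
problems with $k\to\infty$, and they ask for finite-sample corrections.

In this paper we supply those corrections to all orders. The small parameter is
the reciprocal of a spectral quantity $\nu$, which can stay bounded while $k$
grows. For this reason the theorem of \cite{AGH} needs an additional hypothesis,
and we find one that is both necessary and sufficient. Our main tool is the
exact eigenvalue law of a $2\times2$ random matrix associated with the sketch.

\section{Preliminaries}

\subsection{Randomized SVD}

Let $A=U\Sigma V^T\in\R^{n\times d}$ have rank $m$ and nonzero singular values
$\sigma_1,\dots,\sigma_m$. For a polynomial $\chi$, put
$\chi(A)=U\chi(\Sigma)V^T$. The algorithm draws a standard Gaussian
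$\Omega\in\R^{d\times k}$, finds an orthonormal basis $Q$ of the range of
$\chi(A)\Omega$, and returns $\hat A=QQ^TA$. The \emph{unfiltered} RSVD is the
case $\chi(x)=x$. We write
\[
\Err=\E\|A-\hat A\|_F^2,\qquad \lambda_j=\chi(\sigma_j)^2 .
\]
Throughout, $k<m$ and all $\lambda_j>0$. An index with $\lambda_j=0$ just adds
$\sigma_j^2$ to the error and to its prediction below, so it can be deleted.

Let $g_1,\dots,g_m$ be the rows of $V^T\Omega$, which are independent standard
Gaussian vectors in $\R^k$. Let $P$ be the orthogonal projector onto the range
of $\chi(\Sigma)V^T\Omega$, and let $W=\sum_j\lambda_jg_jg_j^T$. Then
$P_{jj}=\lambda_jg_j^TW^{-1}g_j$ and
\begin{equation}\label{eq:red}
\Err=\sum_j\sigma_j^2q_j,\qquad p_j:=\E P_{jj},\qquad q_j:=1-p_j,\qquad
\sum_jp_j=k .
\end{equation}
To describe the prediction of \cite{AGH}, set
$N(s)=\sum_j s\lambda_j/(1+s\lambda_j)$, let $\theta>0$ solve $N(\theta)=k$,
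and put
\[
a_j=\frac{\theta\lambda_j}{1+\theta\lambda_j},\qquad b_j=1-a_j,\qquad
\tT=\sum_j\sigma_j^2b_j .
\]
Without a filter, $\tT=k/\theta$ is the solution of
$\sum_j\sigma_j^2/(\tT+k\sigma_j^2)=1$.

\subsection{Related Works}

Theorems 2 and 3 of \cite{AGH} assert that $\Err/\tT\to1$ whenever $k\to\infty$.
Earlier, Derezi\'nski, Liang, Liao and Mahoney \cite{DLLM} proved
$q_j=b_j(1+O(k^{-1/2}))$ for sub-Gaussian sketches, provided that the stable
rank $\sum_j\lambda_j/\max_j\lambda_j$ exceeds $k$ by a fixed factor. Related
leading-order equivalents appear in \cite{DR,LeJ,CM}. Epperly and Webber
\cite[Theorems 3.2 and 3.3]{EW} sharpened the bound of \cite{HMT} for the
unfiltered algorithm to
\begin{equation}\label{eq:EW}
\Err\le\frac{m-k}{m-r}\cdot\frac{k-1}{k-r-1}\sum_{j>r}\sigma_j^2
\qquad(r<k-1,\ \sigma_1\ge\dots\ge\sigma_m),
\end{equation}
and showed that the constant is optimal. Wang and Townsend \cite{WT} express the
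law of the largest principal angle as an average of a hypergeometric function
over Stiefel manifolds. Yang \cite{Yang} studies when other sketches match the
Gaussian mean error.

Exact formulas for averages related to \eqref{eq:red} are known for $k=1$
\cite{Kar,DTV} and for complex Gaussian matrices \cite{For,MTS}. In the real
case, Recher, Kieburg, Guhr and Zirnbauer \cite{RKGZ} reduced the correlated
Wishart eigenvalue density to twofold integrals. From that literature we borrow
the device of writing an inverse determinant as a Gaussian integral over two
vectors. The random subset in Lemma~\ref{lem:law} is volume sampling
\cite{DRVW} applied to the sketch, and leave-one-out arguments are standard,
see for instance \cite{DLLM}.

We add three things to this body of work.
\begin{enumerate}
\item \textbf{A characterization.} Previous results give sufficient conditions
for $\Err\sim\tT$. Ours is also necessary in the unfiltered case.
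\item \textbf{Higher-order terms.} We identify the difference $\Err-\tT$ to any
order, with no condition on the stable rank, the condition number or the aspect
ratio.
\item \textbf{A finite-size identity.} It gives the error also in the regimes
where the asymptotic formula fails.
\end{enumerate}

\section{Main Results}

As in \cite{AGH}, a sequence of problems is \emph{admissible} if $k\to\infty$,
and $u\sim v$ means $u/v\to1$. The matrix and the filter may both vary along the
sequence.

\begin{definition}[Width and defect]
The width $\nu$, the moments $\mu_r\in[0,1]$ and the defect $\delta$ are
\[
\nu=\sum_ja_jb_j,\qquad \mu_r=\frac1\nu\sum_ja_jb_j^{r+1},\qquad
\delta=\frac{\mu_1}{\nu}=\frac{\sum_ja_jb_j^2}{(\sum_ja_jb_j)^2}.
\]
\end{definition}

The width measures how many directions the sketch captures only in part.
We have $\nu<\min(k,m-k)$ and, by Cauchy--Schwarz, $1/k\le\delta\le1/\nu$.

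\subsection{Main Theorems}

\begin{theorem}[Range of validity]\label{thm:iff}
Along an admissible sequence, the following are equivalent:
\[
\text{\rm(i) }\ \delta\to0;\qquad
\text{\rm(ii) }\ \max_j|q_j/b_j-1|\to0;\qquad
\text{\rm(iii) }\ \sum_j\lambda_jq_j\sim\sum_j\lambda_jb_j .
\]
In particular, the unfiltered RSVD satisfies $\Err\sim\tT$ if and only if
$\delta\to0$. For arbitrary filters, $\delta\to0$ implies $\Err\sim\tT$.
\end{theorem}

\begin{theorem}[Uniform expansion]\label{thm:exp}
There are universal polynomials $c_l(b,\mu)$, $l\ge1$, each in finitely many of
the variables $b,\mu_1,\mu_2,\dots$, with $c_1(b,\mu)=\mu_1-b$, for which the
following holds. For each $L\ge1$ there is a constant $C_L$, depending only on
$L$, such that for every matrix, filter and sketch size with $\nu\ge2$,
\begin{equation}\label{eq:exp}
\Bigl|\,q_j-b_j-a_jb_j\sum_{l=1}^L\frac{c_l(b_j,\mu)}{\nu^l}\Bigr|
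\le\frac{C_L\,a_jb_j}{\nu^{L+1}}\qquad(1\le j\le m).
\end{equation}
Through \eqref{eq:red}, this determines $\Err$ to within $C_L\nu^{-L-1}\tT$.
In particular,
\begin{equation}\label{eq:second}
\Err=\tT+\frac1\nu\sum_j\sigma_j^2a_jb_j(\mu_1-b_j)+O(\nu^{-2})\,\tT ,
\end{equation}
and for the unfiltered RSVD
\begin{equation}\label{eq:plain}
\Err=\tT\Bigl(1+\delta-\frac1k+O(\nu^{-2})\Bigr).
\end{equation}
The implied constants are absolute.
\end{theorem}

\begin{theorem}[Exact error]\label{thm:exact}
For every matrix, every filter and $2\le k<m$,
\begin{equation}\label{eq:exact}
\Err=\frac18\int_0^\infty\!\!\int_0^\infty
\frac{|s-t|\,(st)^{(k-3)/2}\,M(s,t)}
{\prod_j\sqrt{(1+s\lambda_j)(1+t\lambda_j)}}\,ds\,dt ,
\end{equation}
where $M(s,t)$ is the coefficient of $z^{k-2}w_1w_2w_3$ in
\[
\prod_{j=1}^m\Bigl(1+z\lambda_j+\frac{w_1\lambda_j}{1+s\lambda_j}
+\frac{w_2\lambda_j}{1+t\lambda_j}+w_3\sigma_j^2\Bigr).
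\]
\end{theorem}

Multiplying the factors one at a time gives $M(s,t)$ in $O(mk)$ arithmetic
operations, none of them a subtraction.

\begin{remark}
An elementary example shows that $k\to\infty$ alone does not even keep
$\Err/\tT$ bounded. Use no filter, and take $m=k+1$,
$\sigma_1=\dots=\sigma_{k-1}=R$ and $\sigma_k=\sigma_{k+1}=1$. Then $N(1)\le k$,
so $\tT\le k$. The kernel of $P$ is distributed as the span of $\Sigma^{-1}\xi$
with $\xi$ standard Gaussian, so
$\Err=\E[\|\xi\|^2/\|\Sigma^{-1}\xi\|^2]$. As $R\to\infty$, this increases to
$\E[\|\xi\|^2/(\xi_k^2+\xi_{k+1}^2)]=\infty$ for each $k\ge2$.
\end{remark}

\subsection{Implications}

The method also gives explicit bounds, which enter the proofs of
Theorems~\ref{thm:iff} and~\ref{thm:exp}.

\begin{proposition}\label{prop:br}
If $2\le k\le m-2$, there are $0<\gamma\le\theta\le\gamma'$ with
$N(\gamma)\ge k-1$ and $N(\gamma')\le k+1$ such that
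\[
\frac1{1+\gamma'\lambda_j}\le q_j\le\frac1{1+\gamma\lambda_j}
\qquad(1\le j\le m).
\]
If $\nu>1$, then $|q_j-b_j|\le a_jb_j/(\nu-1)$.
\end{proposition}

Next we treat the two ensembles of \cite{AGH} and geometric decay.
Write $\sinc x=\sin(x)/x$.

\begin{corollary}\label{cor:ens}\leavevmode
\begin{itemize}
\item \textbf{Bilevel ensemble.} Use no filter. Let $k\ge2$ singular values
equal $1$, and let the other $\ell=m-k$ equal $\varepsilon$. Then
\[
\lim_{\varepsilon\to0}\frac{\Err}{\tT}=\frac{\pi}{\sqrt{k\ell}}\cdot
\frac{\Gamma(\frac{k+1}2)\Gamma(\frac{\ell+1}2)}
{\Gamma(\frac k2)\Gamma(\frac\ell2)},
\]
which tends to $\pi/2$ as $k,\ell\to\infty$.
\item \textbf{Geometric ensemble.} Use no filter, and let $\sigma_j^2=\omega^j$
with $\omega\in(0,1)$ fixed. Then $\liminf\Err/\tT>1$ along every admissible
sequence.
\item \textbf{Power law ensemble.} Fix $\alpha>1/2$ and an odd $\tau\ge1$. Let
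$\sigma_j=j^{-\alpha}$, $\chi(x)=x^\tau$, $\beta=2\alpha\tau$ and
$\kappa=2\alpha-1$. If $m$ is large enough in terms of $k$, then as $k\to\infty$
\[
\Err=\frac{(k\sinc(\pi/\beta))^{-\kappa}}{\kappa\sinc(\pi\kappa/\beta)}
\Bigl(1-\frac{c}{2k}+O(k^{-2})\Bigr),\qquad
c=\begin{cases}1,&\tau=1,\\ \kappa(1-1/\tau),&\tau\ge3.\end{cases}
\]
\end{itemize}
\end{corollary}

\begin{remark}
For $\tau=1$ the last formula reads
$\Err=(k-\frac12)(k\sinc\frac{\pi}{2\alpha})^{-2\alpha}(1+O(k^{-2}))$. The
leading factor $k$ is missing from \cite[Corollary 1]{AGH}.
\end{remark}

\begin{remark}
The extremal example for \eqref{eq:EW} gives an independent check of
\eqref{eq:plain}. Let $r$ singular values tend to infinity while the others
equal $1$. In the limit $\Err=(m-k)(k-1)/(k-r-1)$ by \cite{EW}, while
$\tT=k(m-k)/(k-r)$ and $\delta=1/(k-r)$. Hence $\Err/\tT=(1-1/k)/(1-\delta)$,
in agreement with \eqref{eq:plain}.
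\end{remark}

\section{Our Approach}

\subsection{Reduction to two variables}

We state three lemmas here and prove them in the Appendix. Write
$\lambda_S=\prod_{j\in S}\lambda_j$. Sums over $j\ne l$ run over ordered pairs.

\begin{lemma}\label{lem:law}
Let $2\le K\le m$. Let $g_1,\dots,g_m\in\R^K$ and $G\in\R^{K\times2}$ be
independent and standard Gaussian, and put $W=\sum_j\lambda_jg_jg_j^T$. Given
these, draw a $K$-subset $S$ with probability
$\lambda_S\det[(g_j)_{j\in S}]^2/\det W$. Let $s,t$ be the eigenvalues of
$G^TW^{-1}G$ in random order. Then $(S,s,t)$ has density
\[
\rho_K(S;s,t)=\frac{|s-t|\,(st)^{(K-3)/2}\,\lambda_S}
{8\prod_{j=1}^m\sqrt{(1+s\lambda_j)(1+t\lambda_j)}}
\sum_{j\ne l\in S}\frac1{(1+s\lambda_j)(1+t\lambda_l)} .
\]
For $K=k$ we have $q_j=\Prob(j\notin S)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
By \eqref{eq:red} and Lemma~\ref{lem:law},
$\Err=\iint\sum_{|S|=k}\sum_{i\notin S}\sigma_i^2\rho_k(S;s,t)\,ds\,dt$.
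In the product defining $M$, the variables $w_1,w_2,w_3$ select $j,l,i$, and
$z^{k-2}$ selects $S\setminus\{j,l\}$. This gives \eqref{eq:exact}.
\end{proof}

Rescaling all $\lambda_j$ does not change $q_j$, $a_j$ or $b_j$. Except in the
proof of Corollary~\ref{cor:ens}, we therefore assume from now on that
$\theta=1$. Then $\lambda_j=a_j/b_j$, $\sum_j\lambda_jb_j=k$, and
\begin{equation}\label{eq:N}
N(s)-k=\sum_j\frac{a_jb_j(s-1)}{b_j+a_js}.
\end{equation}

\begin{lemma}\label{lem:h}
Let $2\le k\le m-2$ and $\bar h=\frac1{k-1}\sum_i\lambda_iq_i$. Fix $j$. Let
$(s,t)$ be as in Lemma~\ref{lem:law} with $K=k+1$ and with the index $j$ deleted
from the spectrum, and put
\[
h_j=\sqrt{(\lambda_j+1/s)(\lambda_j+1/t)}-\lambda_j .
\]
Then $\E h_j=\bar h$ and $p_j=\E[\lambda_j/(\lambda_j+h_j)]$.
\end{lemma}

The useful feature is that $\E h_j$ does not depend on $j$. Take expectations in
\[
\frac{\lambda_j}{\lambda_j+h_j}=\frac{a_j}{a_j+b_jh_j}
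=a_j-a_jb_j(h_j-1)+\frac{a_jb_j^2(h_j-1)^2}{a_j+b_jh_j}
\]
and sum over $j$. Since $\sum_jp_j=\sum_ja_j$, we obtain the identity
\begin{equation}\label{eq:key}
\nu(\bar h-1)=\sum_ja_jb_j^2\;\E\frac{(h_j-1)^2}{a_j+b_jh_j}.
\end{equation}
The third lemma controls its right-hand side.

\begin{lemma}\label{lem:reg}
In the setting of Lemma~\ref{lem:h}:
\begin{enumerate}
\item[(a)] If $\nu\le\nu_*$, then
$\Prob(|\log h_j|\le\varepsilon)\le C\varepsilon$ for $0<\varepsilon\le1$, where
$C$ depends only on $\nu_*$.
\item[(b)] If $N(1/200)\le k-20$, then $\E h_j^2$ is at most an absolute
constant.
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:iff}}

Clearly (ii) implies (iii). For the other implications we may pass to
subsequences and assume that either $\nu\to\infty$ or $\nu\le\nu_*$. In the
first case all three statements hold, by $\delta\le1/\nu$ and
Proposition~\ref{prop:br}. So let $\nu\le\nu_*$.

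We may also assume $k\le m-2$. Indeed, append an extra value $\lambda_{m+1}$.
As it tends to $0$, the quantities in (i)--(iii) tend to their original values
by dominated convergence, and $q_{m+1}/b_{m+1}\to1$. It suffices to take this
value small enough for each member of the sequence. Since $k\to\infty$,
statement (iii) says that $\bar h\to1$.

\emph{Step 1: if $\mu_1<1/8$, then $\nu\ge1/2$.}
Suppose $\nu<1/2$ and let $J=\{j:a_j\le1/2\}$. Both $\sum_Ja_j$ and
$\sum_{J^c}b_j$ lie in $[0,2\nu]\subset[0,1)$. Their difference is the integer
$k-|J^c|$, so they are equal. Hence
$\nu\le2\sum_Ja_j\le8\sum_ja_jb_j^2=8\mu_1\nu$, which proves the claim. It
follows that (i) is equivalent to $\mu_1\to0$.

\emph{Step 2: (iii) implies (i).}
By Lemma~\ref{lem:reg}(a) there is $\varepsilon=\varepsilon(\nu_*)>0$ such that
$|\log h_j|>\varepsilon$ with probability at least $1/2$, for every $j$. On this
event
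\[
\frac{(h_j-1)^2}{a_j+b_jh_j}\ge\frac{(h_j-1)^2}{\max(1,h_j)}
\ge(1-e^{-\varepsilon})^2 .
\]
Now \eqref{eq:key} gives $\bar h-1\ge\frac12(1-e^{-\varepsilon})^2\mu_1$.
Thus $\bar h\to1$ forces $\mu_1\to0$.

\emph{Step 3: (i) implies (ii).}
Put $\varepsilon=(\mu_1\nu)^{1/3}\to0$ and $B=\{j:b_j>\varepsilon\}$. Then
$\sum_Ba_j\le\mu_1\nu/\varepsilon^2=\varepsilon$. Eventually
$\varepsilon\le1/200$ and $\nu\ge1/2$, so $\sum_{B^c}a_jb_j\ge1/4$.
By \eqref{eq:N} with $s=1/200$,
\[
k-N(s)\ge\frac{1-s}{4(\varepsilon+s)}\ge20 .
\]
By Lemma~\ref{lem:reg}(b), $\E h_j^2=O(1)$ uniformly in $j$, and so
$\bar h=O(1)$.

We next show that $\sum_Bp_j\to0$. We have
$|B^c|-k=\sum_{B^c}b_j-\sum_Ba_j>0$, so $|B^c|\ge k+1$. Take $\gamma'\ge1$ from
Proposition~\ref{prop:br}, and let
$T=\sum_B\gamma'\lambda_j/(1+\gamma'\lambda_j)\ge\sum_Bp_j$. Then
$T\le\gamma'\sum_Ba_j\le\gamma'\varepsilon$. Also
\[
T=N(\gamma')-|B^c|+\sum_{B^c}\frac1{1+\gamma'\lambda_j}
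\le\frac1{\gamma'}\sum_{B^c}\frac{b_j}{a_j}\le\frac{4\nu_*}{\gamma'},
\]
because $a_j\ge1/2$ on $B^c$. Multiplying the two bounds gives
$T^2\le4\nu_*\varepsilon\to0$.

In \eqref{eq:key}, the indices in $B^c$ contribute $O(\mu_1\nu)=o(1)$. For
$j\in B$, the inequality $(h-1)^2\le h^2+1$ bounds the $j$th term by
$a_j\bar h+p_j$, and these bounds sum to $o(1)$. As $\nu\ge1/2$, we get
$\bar h\to1$.

Finally, for $j\in B$ we have $q_j/b_j=(1-p_j)/(1-a_j)\to1$ uniformly. For
$j\notin B$ we use $q_j/b_j=\E[h_j/(a_j+b_jh_j)]$, which gives
\[
\Bigl|\frac{q_j}{b_j}-\bar h\Bigr|\le\E\frac{b_jh_j|h_j-1|}{a_j+b_jh_j}
\le2\varepsilon\,\E(h_j^2+h_j)\to0
\]
uniformly. This proves (ii). The last two assertions of the theorem follow from
\eqref{eq:red}. \qed

\subsection{Proof of Theorem~\ref{thm:exp}}

Here $c,C$ denote positive absolute constants. It suffices to prove
\eqref{eq:exp} for $\nu$ above an absolute constant. For smaller $\nu\ge2$ it
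then follows from Proposition~\ref{prop:br} after enlarging $C_L$.

\emph{Step 1: a ratio of two integrals.}
Put $f_j(x)=b_j+a_je^x$ and $F(x)=e^{-kx}\prod_jf_j(x)$. In the variables
$x=\log s$ and $y=\log t$, the density $\rho_k$ becomes
\[
\frac{|\sinh\frac{x-y}2|}{4\sqrt{F(x)F(y)}}\;
\prod_{j\in S}a_j\prod_{j\notin S}b_j\;
\sum_{j\ne l\in S}\frac{b_jb_l}{f_j(x)f_l(y)} .
\]
Its total mass is $1$, and its integral against $\mathbf 1\{i\in S\}-a_i$ is
$b_i-q_i$. In both integrals insert
$\mathbf 1\{|S|=k\}=\frac1{2\pi}\int_{-\pi}^\pi e^{z(|S|-k)}d\phi$ with
$z=\mathrm i\phi$, and sum over all subsets $S$. With
\begin{gather*}
T_{jl}=\frac1{\nu^2}\cdot\frac{a_jb_je^z}{f_j(x)f_j(z)}\cdot
\frac{a_lb_le^z}{f_l(y)f_l(z)},\qquad H=\sum_{j\ne l}T_{jl},\\
H_i=\frac{e^z-1}{f_i(z)}\sum_{j\ne l,\ i\notin\{j,l\}}T_{jl}
+\frac1{a_i}\sum_{l\ne i}(T_{il}+T_{li}),
\end{gather*}
the result is
\begin{equation}\label{eq:ratio}
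\frac{b_i-q_i}{a_ib_i}=\frac{I[H_i]}{I[H]},\qquad
I[J]=\int_{-\pi}^{\pi}\!\int_{\R^2}\Bigl|\sinh\frac{x-y}2\Bigr|\,
\frac{F(z)\,J(x,y,z)}{\sqrt{F(x)F(y)}}\,dx\,dy\,d\phi .
\end{equation}
Every denominator $f_j(z)$ cancels against a factor of $F(z)$, so the integrands
have no poles. Below, $J$ stands for $H$ or $H_i$.

\emph{Step 2: localization.}
Write $F=e^{\nu\psi}$ on the real line and near $0$. Then $\psi(0)=\psi'(0)=0$
and
\[
\psi''(x)=\frac1\nu\sum_j\frac{a_jb_je^x}{f_j(x)^2},\qquad
\psi''(0)=1,\qquad\psi'''(0)=2\mu_1-1 .
\]
For real $x$, the number $f_j(x)$ lies between $1$ and $e^x$. Hence
$1/f_j(x)\le e^{|x|}$ and $\psi''(x)\ge e^{-|x|}$, so that
$\psi(x)\ge c\min(x^2,|x|)$. Moreover,
$|f_j(\mathrm i\phi)|^2=1-2a_jb_j(1-\cos\phi)$. Each term of $F(z)J$ omits at
most three of the factors $f_j(z)$, and $a_jb_j\le1/4$. The integrand of $I[J]$
is therefore bounded in absolute value by
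\[
C\exp\bigl(2|x|+2|y|-c\nu[\min(x^2,|x|)+\min(y^2,|y|)+\phi^2]\bigr).
\]
For large $\nu$, the complement of the box $|x|,|y|,|\phi|\le\nu^{-2/5}$ thus
contributes $O(e^{-c\nu^{1/5}})$.

\emph{Step 3: expansion in the box.}
For complex $|x|\le1/2$ we have $|f_j(x)-1|\le e^{1/2}-1<2/3$. So $\psi$ and $J$
are analytic and bounded by $C$ when their arguments have modulus at most $1/2$.
In particular, $\psi_3(x)=\psi(x)-x^2/2$ satisfies $|\psi_3(x)|\le C|x|^3$
there. Substitute $(x,y,\phi)=\epsilon(\xi,\eta,\zeta)$ with
$\epsilon=\nu^{-1/2}$. The box contributes
\begin{equation}\label{eq:box}
\frac{\epsilon^4}{2}\int|\xi-\eta|\,e^{-\xi^2/4-\eta^2/4-\zeta^2/2}\,
\Psi_J(\epsilon)\,d\xi\,d\eta\,d\zeta ,
\end{equation}
where
\[
\Psi_J(\epsilon)=\frac{\sinh((x-y)/2)}{(x-y)/2}\,
\exp\Bigl(\frac{2\psi_3(z)-\psi_3(x)-\psi_3(y)}{2\epsilon^2}\Bigr)J(x,y,z).
\]
Keep the functions $\psi,J$ and the point $(\xi,\eta,\zeta)$ fixed, and regard
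$\epsilon$ as a complex variable. Let $R=\max(1,|\xi|,|\eta|,|\zeta|)$. On the
disc $|\epsilon|\le1/(2R^3)$, the function $\Psi_J$ is analytic and bounded by
$C$. By Cauchy's estimate, its $n$th Taylor coefficient is at most $C(2R^3)^n$.
In the box, $R^3\nu^{-1/2}\le\nu^{-1/5}\le1/4$. Truncating the series after
degree $2L+1$ therefore leaves an error $O_L(R^{6L+6}\nu^{-L-1})$ at
$\epsilon=\nu^{-1/2}$.

This error is integrable against the weight in \eqref{eq:box}. The retained
terms can be integrated over all of $\R^3$ at a cost $O_L(e^{-c\nu^{1/5}})$.
Since $\Psi_J$ is unchanged when $\epsilon,\xi,\eta,\zeta$ all change sign, the
terms of odd degree in $\epsilon$ integrate to zero.

The Taylor coefficients of $1/f_j$ are polynomials in $b_j$. Hence those of
$\psi$, $H$ and $H_i$ are universal polynomials in $1/\nu$, $b_i$ and the
$\mu_r$, all of which lie in $[0,1]$. After division by a common normalization,
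$I[H]$ and $I[H_i]$ thus have expansions in powers of $1/\nu$, with universal
polynomial coefficients and remainder $O_L(\nu^{-L-1})$. Their constant terms
are $1$ and $0$, because $H(0)=1+O(1/\nu)$ and $H_i(0)=O(1/\nu)$. Dividing the
two expansions in \eqref{eq:ratio} proves \eqref{eq:exp}.

\emph{Step 4: the first coefficient.}
Up to terms of order $\epsilon^3$,
\[
H_i=z+\bigl(\tfrac12-a_i+2\mu_1\bigr)z^2-(1-\mu_1)z(x+y)+\frac{2b_i}{\nu}.
\]
Up to terms of order $\epsilon^2$, the product of the other two factors of
$\Psi_J$ is $1+\frac\nu6(2\mu_1-1)(z^3-\frac12x^3-\frac12y^3)$. Under the
normalized weight in \eqref{eq:box}, $z$ is independent of $(x,y)$. Its odd
moments vanish, $z^2$ has mean $-1/\nu$, and $z^4$ has mean $3/\nu^2$. The
coefficient of $1/\nu$ in \eqref{eq:ratio} is therefore
\[
-\bigl(\tfrac12-a_i+2\mu_1\bigr)+2b_i+\tfrac12(2\mu_1-1)=b_i-\mu_1 .
\]
This gives $c_1$ and \eqref{eq:second}. Without a filter,
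$\sigma_j^2b_j=a_j\tT/k$. Using $\sum_ja_j^2=k-\nu$ and
$\sum_ja_j^2b_j=\nu(1-\mu_1)$, the correction in \eqref{eq:second} equals
$\tT(k\mu_1-\nu)/(k\nu)=\tT(\delta-1/k)$. This is \eqref{eq:plain}. \qed

\section{Conclusion and Future Work}

The defect $\delta$ decides whether the asymptotic formula for the unfiltered
RSVD holds, and for large width it also gives the first correction. For every
filter, the error has a uniform expansion in $1/\nu$ and an exact integral
representation. We have not made the constants $C_L$ explicit, and we do not
claim that $\delta\to0$ is necessary for an individual filter other than
$\chi(x)=x$. It would also be useful to know how the correction terms change for
non-Gaussian sketches.

\section{Appendix}

\subsection{Technical Lemmata}

\begin{proof}[Proof of Lemma~\ref{lem:law}]
Put $D_S=\lambda_S\det[(g_j)_{j\in S}]^2$. By Cauchy--Binet, $\sum_SD_S=\det W$
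and
\[
\sum_{S\not\ni j}D_S=\det(W-\lambda_jg_jg_j^T)
=(1-\lambda_jg_j^TW^{-1}g_j)\det W .
\]
So $S$ is well defined, and the last assertion holds.

Given the $g_j$, the matrix $Z=W^{-1/2}G$ is independent of $S$ and has density
\[
(2\pi)^{-K}\det W\,\exp\Bigl(-\frac12\sum_j\lambda_j\|Z^Tg_j\|^2\Bigr).
\]
The factor $\det W$ cancels the denominator in the law of $S$. Hence $(S,Z)$ has
density
\[
(2\pi)^{-K}\,\E\Bigl[D_S\exp\Bigl(-\frac12\sum_j\lambda_jg_j^TZZ^Tg_j\Bigr)\Bigr],
\]
where the expectation is over the $g_j$ with $Z$ fixed. By rotation invariance
we may evaluate it at $ZZ^T=\diag(s,t,0,\dots,0)$. Let $u_j=1/(1+s\lambda_j)$ and
$v_j=1/(1+t\lambda_j)$. The exponential changes the law of $g_j$ into
$\mathcal N(0,\diag(u_j,v_j,1,\dots,1))$ and produces a factor $\sqrt{u_jv_j}$.
For a matrix with independent centered entries, the expected squared determinant
is the permanent of the matrix of variances. The expectation therefore equals
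\[
(K-2)!\;\lambda_S\prod_j\sqrt{u_jv_j}\sum_{j\ne l\in S}u_jv_l .
\]

It remains to pass from $Z$ to $(s,t)$. The eigenvalues of $G^TG$, in random
order, have density proportional to $|s-t|(st)^{(K-3)/2}e^{-(s+t)/2}$
\cite[Section 3.2]{Mui}. Substituting $(s+t,st)$ shows that this function has
integral $8(K-2)!$. So the map from $Z$ to the eigenvalues of $Z^TZ$ sends
$(2\pi)^{-K}dZ$ to $|s-t|(st)^{(K-3)/2}\,ds\,dt/(8(K-2)!)$. This yields $\rho_K$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:h}]
For $u,v>0$, the mean of $1/(u\cos^2\phi+v\sin^2\phi)$ over the circle is
$1/\sqrt{uv}$. Hence, if $X$ is a random positive definite $2\times2$ matrix
whose law is invariant under conjugation by rotations, and $\lambda\ge0$, then
\begin{equation}\label{eq:ang}
\E\bigl[(\lambda+X_{11})^{-1}\mid\text{eigenvalues of }X\bigr]
=\det(\lambda I+X)^{-1/2}.
\end{equation}
Work in dimension $k+1$. Let $W'=\sum_{l\ne j}\lambda_lg_lg_l^T$ and
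$W=W'+\lambda_jg_jg_j^T$, and let $g$ be a further independent standard Gaussian
vector. Put $G=[g_j,g]$ and $X=(G^TW'^{-1}G)^{-1}$. The law of $X$ is rotation
invariant, we may take $h_j=\det(\lambda_jI+X)^{1/2}-\lambda_j$, and
\begin{equation}\label{eq:var}
w^TXw=\min\{v^TW'v:G^Tv=w\}\qquad(w\in\R^2).
\end{equation}

In particular, $X_{11}=\min\{v^TW'v:v\perp g,\ g_j^Tv=1\}$. Given $g$, the
projections of the $g_l$ onto $g^\perp$ are independent standard Gaussian vectors
in dimension $k$. So $1/X_{11}$ has the law of
$g_j^T(\sum_{l\ne j}\lambda_lg_lg_l^T)^{-1}g_j$ in dimension $k$. The
Sherman--Morrison formula and \eqref{eq:ang} give
\[
p_j=\E\frac{\lambda_j}{\lambda_j+X_{11}}=\E\frac{\lambda_j}{\lambda_j+h_j}.
\]

Next, \eqref{eq:var} gives
\[
\frac1{g^TW^{-1}g}=\min_{g^Tv=1}v^TWv
=\min_{w_2=1}\bigl(w^TXw+\lambda_jw_1^2\bigr)
=\frac{\det(\lambda_jI+X)}{\lambda_j+X_{11}}-\lambda_j .
\]
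By \eqref{eq:ang}, the right side has mean $\E h_j$. The number $g^TW^{-1}g$ is
distributed as a diagonal entry of the $2\times2$ matrix in Lemma~\ref{lem:law},
for the full spectrum and $K=k+1$. By \eqref{eq:ang} with $\lambda=0$, the left
side therefore has mean $\iint(st)^{-1/2}\sum_T\rho_{k+1}(T;s,t)\,ds\,dt$.
Finally,
\[
\sum_{|S|=k}\sum_{i\notin S}\lambda_i\,\rho_k(S;s,t)
=(k-1)(st)^{-1/2}\sum_{|T|=k+1}\rho_{k+1}(T;s,t),
\]
because $k-1$ choices of $i$ remain once $T=S\cup\{i\}$ and the ordered pair in
$S$ are fixed. The left side integrates to $\sum_i\lambda_iq_i$, so
$\E h_j=\bar h$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
Let $x>y$ be the logarithms of the two eigenvalues, and write $h=h_j$, so that
$h\le e^{-y}$. By Lemma~\ref{lem:law}, the density of $(x,y)$ on $\{x>y\}$ has
the form
\[
r(x,y)=\sinh\Bigl(\frac{x-y}2\Bigr)\sum_{l\ne l'}c_{ll'}
e^{-V_l(x)-V_{l'}(y)},\qquad c_{ll'}\ge0,
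\]
where
$V_l(x)=\frac12\sum_{i\ne j}\log(1+e^x\lambda_i)+\log(1+e^x\lambda_l)
-\frac{k+1}2x$. Thus
\begin{equation}\label{eq:V}
V_l'(x)\le\tfrac12\bigl(N(e^x)-k+1\bigr).
\end{equation}
For $0\le u\le1$ define the shift
\[
\mathcal T_u(x,y)=\begin{cases}(x+u,y+u),&x-y\le2,\\ (x,y+u),&x-y>2.\end{cases}
\]
It preserves $\{x>y\}$, and it multiplies the $\sinh$ factor by at least
$\sinh(1/2)/\sinh(1)>e^{-1}$.

(a) On the set $D=\{|\log h|\le\varepsilon\}$ we have $y\le1$, so every
coordinate moved by $\mathcal T_u$ stays in $(-\infty,4]$. On that half-line,
$V_l'\le(\nu_*e^4+1)/2$ by \eqref{eq:N} and \eqref{eq:V}. Hence
\begin{equation}\label{eq:shift}
r(x,y)\le C\int_0^1r(\mathcal T_u(x,y))\,du\quad\text{on }D,
\qquad C=C(\nu_*).
\end{equation}
On $\{x>y\}$ we have $\partial_xh\le0$ and
\[
-\partial_yh=\frac{\lambda_j+h}2\cdot\frac{e^{-y}}{\lambda_j+e^{-y}}\ge\frac h2 .
\]
So each line in direction $(1,1)$ or $(0,1)$ meets $D$ in a set of parameter
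length at most $4\varepsilon$. Integrate $r$ over $D\cap\{x-y\le2\}$ along lines
of the first kind, and over $D\cap\{x-y>2\}$ along lines of the second kind.
By \eqref{eq:shift}, each line contributes at most $4C\varepsilon$ times the
integral of $r$ over that line. Fubini's theorem gives
$\Prob(D)\le8C\varepsilon$.

(b) Let $y_0=\log200$. By \eqref{eq:V}, $V_l'\le-9$ on $(-\infty,-y_0]$. If
$y\le-y_0-3$, every coordinate moved by $\mathcal T_1$ stays in this half-line,
so $r(\mathcal T_1(x,y))\ge e^8r(x,y)$. The map $\mathcal T_1$ consists of two
translations, each raising $y$ by $1$. Therefore
\[
\Prob(y\le-w-1)\le2e^{-8}\,\Prob(y\le-w)\qquad(w\ge y_0+2).
\]
As $2e^{-8}<e^{-2}$, it follows that $\E h^2\le\E e^{-2y}$ is at most an absolute
constant.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:br}}

Let $\gamma=1/\bar h$. Lemma~\ref{lem:h} and Jensen's inequality give
$p_j\ge\lambda_j/(\lambda_j+\bar h)$, that is, $q_j\le1/(1+\gamma\lambda_j)$.
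Summing over $j$ gives $k\ge N(\gamma)$, so $\gamma\le1=\theta$. Summing with
weights $\lambda_j$ gives $(k-1)\bar h\le\bar hN(\gamma)$, so $N(\gamma)\ge k-1$.

If $\nu>1$, then $2\le k\le m-2$ holds automatically. By \eqref{eq:N},
$\nu(1-\gamma)\le k-N(\gamma)\le1$, and hence
\[
q_j-b_j\le\frac{a_jb_j(1-\gamma)}{b_j+a_j\gamma}
\le a_jb_j\frac{1-\gamma}{\gamma}\le\frac{a_jb_j}{\nu-1}.
\]

For the opposite bounds, note that the range of $P$ is $\chi(\Sigma)\mathcal S$
for a uniformly random $k$-dimensional subspace $\mathcal S\subset\R^m$. Its
orthogonal complement is $\chi(\Sigma)^{-1}\mathcal S^\perp$, and
$\mathcal S^\perp$ is uniform as well. So replacing $(\lambda_j,k)$ by
$(1/\lambda_j,m-k)$ exchanges $p_j$ with $q_j$ and $a_j$ with $b_j$, and turns
$N(s)$ into $m-N(1/s)$. Apply the bounds above to this problem, and let
$\gamma'$ be the reciprocal of its $\gamma$. \qed

\subsection{Proof of Corollary~\ref{cor:ens}}

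\textbf{Bilevel ensemble.} The equation $N(\theta)=k$ reads
$k/(1+\theta)=\ell\theta\varepsilon^2/(1+\theta\varepsilon^2)$, which gives
$\tT/\varepsilon\to\sqrt{k\ell}$. In \eqref{eq:exact}, integrate over $s>t$,
double the result, and put $s=u/\varepsilon^2$. Without a filter,
\[
M(s,t)=(k-1)\sum_{|T|=k+1}\lambda_T\sum_{j\ne l\in T}
\frac1{(1+s\lambda_j)(1+t\lambda_l)} .
\]
For $\varepsilon\le1$ we have $\varepsilon^{-2}M\le C_{k,\ell}/(1+u)$. In the
limit, only the terms in which $j$ is the sole small index of $T$ survive, so
$\varepsilon^{-2}M\to(k-1)k\ell/((1+u)(1+t))$. Also,
$(s-t)s^{(k-3)/2}(1+s)^{-k/2}$ is at most $s^{-1/2}$ and is asymptotic to it.
The integrand of $\Err/\varepsilon$ is thus dominated by a multiple of the
integrable function $u^{-1/2}(1+u)^{-\ell/2-1}t^{(k-3)/2}(1+t)^{-k/2}$, and
\[
\frac{\Err}{\varepsilon}\to\frac{k(k-1)\ell}4
\int_0^\infty\frac{u^{-1/2}\,du}{(1+u)^{\ell/2+1}}
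\int_0^\infty\frac{t^{(k-3)/2}\,dt}{(1+t)^{k/2+1}}
=\pi\,\frac{\Gamma(\frac{k+1}2)\Gamma(\frac{\ell+1}2)}
{\Gamma(\frac k2)\Gamma(\frac\ell2)} .
\]

\textbf{Geometric ensemble.} Since
$a_jb_j\le\min(\theta\lambda_j,1/(\theta\lambda_j))$, we have
$\nu\le2/(1-\omega)$. Put $\varepsilon=\nu(1-\omega)/4\le1/2$. If
$b_j\le\varepsilon$, then $1/(\theta\lambda_j)\le2\varepsilon$, so these indices
contribute at most $2\varepsilon/(1-\omega)=\nu/2$ to $\nu$. The remaining
indices give $\sum_ja_jb_j^2\ge\varepsilon\nu/2$. Hence $\delta\ge(1-\omega)/8$,
and by Theorem~\ref{thm:iff} no subsequence of $\Err/\tT$ tends to $1$. On the
other hand, $\Err/\tT\ge1-1/k$ by \eqref{eq:key} when $m\ge k+2$, and by
continuity when $m=k+1$. The claim follows.

\textbf{Power law ensemble.} For fixed $k$, the deterministic quantities in
\eqref{eq:second} converge as $m\to\infty$, and the implied constant does not
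depend on $m$. We may therefore evaluate them with $m=\infty$. Put
$T=\theta^{1/\beta}$, so that $a_j=1/(1+(j/T)^\beta)$. We use the trapezoid rule
\[
\sum_{j\ge1}f(j/T)=T\int_0^\infty f-\frac{f(0)}2
+O\Bigl(\frac1T\int_0^\infty|f''|\Bigr),
\]
noting that $f''$ is integrable for each summand below. Applied to
$\sum_ja_j=k$ and to $\tT$, it gives
\[
T=\bigl(k+\tfrac12\bigr)\sinc\frac\pi\beta+O(k^{-1}),\qquad
\tT=T^{-2\alpha}\Bigl(\frac{T}{\kappa\sinc(\pi\kappa/\beta)}
-\frac{\mathbf 1\{\tau=1\}}2+O(k^{-1})\Bigr).
\]
For $\tau=1$ we have $\kappa\sinc(\pi\kappa/\beta)=\sinc(\pi/\beta)$. So in all
cases $\tT$ is the stated leading term multiplied by
$1-(\kappa+\mathbf 1\{\tau=1\})/(2k)+O(k^{-2})$. The remaining sums reduce to
beta integrals. Up to factors $1+O(1/k)$, they are
\[
\nu=\frac k\beta,\qquad \mu_1=\frac{1+1/\beta}2,\qquad
\sum_j\sigma_j^2a_jb_j=\frac\kappa\beta\,\tT,\qquad
\sum_j\sigma_j^2a_jb_j^2=\frac{\kappa}{2\beta}\Bigl(1-\frac\kappa\beta\Bigr)\tT .
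\]
The correction in \eqref{eq:second} is then
$\tT\,(\kappa/(2\tau k)+O(k^{-2}))$. Adding it to $\tT$ gives the stated value
of $c$. \qed

\end{document}
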